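# The Information Limit of Composite Asymmetric Least Squares for Volatility and Tail-Related Risk Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Zhang, Zhao and Shen (2018) estimate volatility by composite asymmetric least squares (CALS) in order to forecast value at risk (VaR) and expected shortfall (ES). We determine how far CALS can be improved by choosing its expectile levels and giving positive weights to levels and observations. The setting is a stationary linear ARCH model of fixed order, whose i.i.d. innovations have zero mean, finite variance and finite Fisher information $I$ for scale. The best asymptotic covariance that CALS can approach is the Cramér–Rao bound with $I$ replaced by $J$, the squared norm of the projection of the scale score onto the convex functions. Our main result is that $J\ge c_*I$ whenever the innovation density is log-concave, symmetric or not. Here $c_*=0.7543\ldots$ is an explicit algebraic number, and it is the best possible constant. The guarantee uses levels or weights adapted to the density, and it fails for every fixed number of levels. For Student innovations with $2<\nu\le4$ degrees of freedom, every CALS estimator is less efficient than the Laplace quasi-likelihood estimator, and the threshold $4$ is exact. The bounds carry over to two-step estimators of conditional VaR and ES.

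## 1. Introduction

Estimates of conditional VaR and ES are commonly built in two steps. A volatility model is fitted, and the tail of the standardised residuals is then estimated. For the first step, Xiao and Koenker (2009) pooled quantile regressions at several levels. Wu et al. (2018) replaced quantiles by the expectiles of Newey and Powell (1987), and made all levels share one volatility function. Their estimator, CALS, has a differentiable criterion and needs no parametric innovation law. They studied its asymptotic normality and recommended 9 to 19 equally spaced levels, but did not ask how much information the method can recover.

For composite quantile methods, much is known about this question. Zou and Yuan (2008) gave a universal efficiency bound relative to least squares, in the tradition of Hodges and Lehmann (1956). Zhao and Xiao (2014) showed that optimally combined quantiles approach the Fisher information. Bradic et al. (2011) studied nonnegative weights, which keep the criterion a sum of losses. Xu and Zhao (2022) and Lei and Zhu (forthcoming) treat heteroscedastic models. For expectiles and other $L^p$-quantiles, Lin and Mou (2025) computed the efficiency of an equally weighted composite estimator in linear regression.

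The work closest to ours in spirit is Feng et al. (2024). They showed that the best convex M-estimator in linear regression comes from projecting the location score onto the decreasing functions. We borrow this projection viewpoint. CALS leads to a different projection, that of the *scale* score onto the *convex* functions. In their problem, log-concavity means that nothing is lost. In ours, it makes the score star-shaped up to an affine term, and information can be lost. The problem is to find how much.

We identify the exact efficiency limit of CALS for each innovation density, and then compute its worst value over zero-mean log-concave densities:

$$
\inf_f\frac{J(f)}{I(f)}=c_*:=\frac{2(1+a)}{a^2+2a+2}=0.7543\ldots,\qquad a^3+3a^2=6,\quad a>0. \tag{1}
$$

Thus, on this class, a well-tuned CALS estimator can recover any fraction of the information below $c_*$, and no tuning guarantees more than $c_*$. To our knowledge, neither the limit nor the inequality (1) has appeared before. The main difficulty is that the projection has no closed form and may have infinitely many knots. We deal with this through a pointwise inequality on each of its affine pieces.

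Section 2 sets out the model and the question. Section 3 defines weighted CALS and describes its scores. Section 4 contains the efficiency bounds, Section 5 gives two families of examples, and Section 6 concludes. All proofs are in the appendix.

## 2. Review of the model and motivation

### 2.1 The volatility model and expectiles

We use the working model of Wu et al. (2018), with its order $m$ held fixed:

$$
Y_t=\sigma_t\varepsilon_t,\qquad \sigma_t=\sigma_t(\eta_0),\qquad \sigma_t(\eta)=1+\eta^TX_t,\qquad X_t=(|Y_{t-1}|,\ldots,|Y_{t-m}|)^T.
$$

The intercept is normalised to one, so the scale of $\varepsilon_t$ is free.

**Assumption A1.** The process $(Y_t)$ is strictly stationary and ergodic, and $\eta_0\in(0,\infty)^m$. The $\varepsilon_t$ are i.i.d., and $\varepsilon_t$ is independent of $(Y_j)_{j<t}$.

**Assumption A2.** The innovation $\varepsilon$ has zero mean and finite variance. Its density $f$ is locally absolutely continuous on $\mathbb R$, and $\{f>0\}$ is an interval $(l,r)$, possibly unbounded. The scale score $s(x)=-1-xf'(x)/f(x)$ satisfies $I:=\mathbf E s(\varepsilon)^2<\infty$.

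Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(f)$. Since $sf=-(xf)'$, integration by parts gives

$$
\langle s,\chi\rangle=\mathbf E[\varepsilon\chi'(\varepsilon)]\quad\text{for Lipschitz }\chi. \tag{2}
$$

In particular, $s$ is orthogonal to $1$ and $x$.

Let $\rho_\tau(z)=|\tau-1(z<0)|z^2$ and $\varphi_\tau=\rho_\tau'/2$. The $\tau$-expectile $\mu_\tau$ minimises $\mathbf E\rho_\tau(\varepsilon-u)$ over $u$. The level belonging to $u$ is

$$
\tau(u)=\mathbf E(u-\varepsilon)_+/\mathbf E|\varepsilon-u|.
$$

This is a continuous increasing bijection from $(l,r)$ onto $(0,1)$, with $\tau(0)=1/2$.

### 2.2 Motivation: the information benchmark

Put $D_t=X_t/\sigma_t$ and $\Gamma=\mathbf{Var}(D_t)$. The vector $D_t$ is bounded because $\eta_0$ has positive entries. The matrix $\Gamma$ is positive definite because $X_t$ has a density.

If $f$ is known up to scale, the scores for the log-scale and for $\eta$ are $s(\varepsilon_t)$ and $D_ts(\varepsilon_t)$. The Cramér–Rao bound for $\eta$ is therefore $(I\Gamma)^{-1}$. Under regularity conditions, adaptive estimators attain such bounds without knowing $f$ (Linton, 1993; Drost and Klaassen, 1997). We ask how close CALS can come to this benchmark.

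## 3. Weighted CALS and its scores

### 3.1 Volatility estimation

Take distinct levels $\tau_1,\ldots,\tau_K$, not all equal to $1/2$. Take level weights $w_k>0$ and observation weights $\pi_t=\pi(X_t)>0$. Define

$$
(\hat u,\hat\eta)\in\arg\min_{(u,\eta)\in\Theta}\ \sum_{t=1}^n\pi_t\sum_{k=1}^Kw_k\,\rho_{\tau_k}\{Y_t-u_k\sigma_t(\eta)\}. \tag{3}
$$

The original CALS estimator has $w_k=\pi_t=1$. With $\mu_k=\mu_{\tau_k}$, we call

$$
\psi(x)=\sum_{k=1}^Kw_k\mu_k\varphi_{\tau_k}(x-\mu_k)
$$

the *CALS score*, and $V(\psi)=\|\psi\|^2/\langle s,\psi\rangle^2$ its *variance factor*.

### 3.2 The convex part of the scale score

Let $\mathcal C$ be the closed cone of functions in $L^2(f)$ that are convex on $(l,r)$.

**Lemma 3.1.** *Under A2, the closure in $L^2(f)$ of the set of CALS scores is $\{\chi\in\mathcal C:\mathbf E\chi(\varepsilon)=0\}$.*

Let $s^*$ be the projection of $s$ onto $\mathcal C$, and put $J=\|s^*\|^2$. The projection is characterised by

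$$
\langle s^*-s,\chi\rangle\ge0\quad(\chi\in\mathcal C),\qquad\langle s^*-s,s^*\rangle=0. \tag{4}
$$

Hence $s^*$ is orthogonal to $1$ and $x$, and $\|s-s^*\|^2=I-J$. Both $I$ and $J$ are unchanged when $\varepsilon$ is rescaled.

### 3.3 Estimating conditional tail-related risks

Fix $\alpha\in(0,1)$, and let $\hat\varepsilon_t=Y_t/\sigma_t(\hat\eta)$. Estimate the quantile $Q=Q_\alpha(\varepsilon)$ by the $\lceil n\alpha\rceil$-th smallest residual. Estimate $ES=\mathbf E[\varepsilon\mid\varepsilon<Q]$ by

$$
\widehat{ES}=\max_q\Big\{q-\frac1{n\alpha}\sum_t(q-\hat\varepsilon_t)_+\Big\}. \tag{5}
$$

The estimated quantile is a maximiser in (5). When the two empirical likelihood equations of Wu et al. (2018) are solved exactly, they too return a maximiser and the maximum in (5).

Let $\varrho$ denote either risk and $\hat\varrho$ its estimator. The conditional risk in state $X_t=x$ is estimated by $(1+\hat\eta^Tx)\hat\varrho$.

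## 4. Asymptotic properties and efficiency bounds

### 4.1 The best covariance available to CALS

**Assumption A3.** The set $\Theta\subset\mathbb R^K\times(0,\infty)^m$ is compact, and $\theta_0=(\mu_1,\ldots,\mu_K,\eta_0)$ is an interior point. The variable $W_t=\pi_t\sigma_t^2$ satisfies $\mathbf EW_t^2<\infty$.

Put $Z_t=D_t-\mathbf E[W_tD_t]/\mathbf EW_t$, $\Sigma=\mathbf E[W_tZ_tZ_t^T]$ and $\Omega=\mathbf E[W_t^2Z_tZ_t^T]$.

**Theorem 4.1.** *Under A1–A3,*

$$
\sqrt n(\hat\eta-\eta_0)=\frac{\Sigma^{-1}}{\langle s,\psi\rangle}\,\frac1{\sqrt n}\sum_tW_tZ_t\psi(\varepsilon_t)+o_p(1)\ \xrightarrow{d}\ N(0,\Xi),\qquad \Xi=V(\psi)\,\Sigma^{-1}\Omega\Sigma^{-1}.
$$

*The same holds with $W_t=1$ if $\pi_t=\sigma_t(\check\eta)^{-2}$, where $\check\eta\in(0,\infty)^m$ is any $\sqrt n$-consistent pilot estimator.*

A pilot is given by (3) with $\pi(x)=(1+\sum_ix_i)^{-2}$. For this choice $W_t$ is bounded, so no further moments of $Y_t$ are needed.

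**Theorem 4.2.** *Under A1–A3, the following statements hold.*

1. *Every choice of levels and weights satisfies $\Xi\succeq(J\Gamma)^{-1}$.*
2. *For every $\delta>0$, some choice with $\pi_t=\sigma_t(\check\eta)^{-2}$ satisfies $\Xi\preceq(1+\delta)(J\Gamma)^{-1}$. One may use equal level weights and suitable levels. Alternatively, one may use the grid $\tau_k=k/(K+1)$ with $K$ large and suitable level weights.*
3. *We have $0<J\le I$, and $J=I$ if and only if $xf'(x)/f(x)$ is almost everywhere equal to a concave function on $(l,r)$.*

So $J/I$ is the exact efficiency limit of CALS. It equals one for the normal and Laplace laws.

### 4.2 The sharp constant for log-concave innovations

**Assumption B1.** The density $f$ is log-concave.

**Theorem 4.3.** *Under A2 and B1,*

$$
J\ge c_*I,
$$

*with $c_*$ as in (1). The constant is best possible, even among symmetric densities: for*

$$
f_L(x)\propto\exp\{-L(|x|-1)_+\},
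$$

*we have $J/I\to c_*$ as $L\to\infty$.*

The inequality follows by integrating the next lemma against the measure $(-\log f)''$.

**Lemma 4.4.** *Under A2 and B1, for every $t\in(l,r)$,*

$$
\int_t^r x\,s^*(x)f(x)\,dx\ \ge\ c_*\int_t^r x\,s(x)f(x)\,dx. \tag{6}
$$

**Remark 4.5.** If the losses in (3) are replaced by quantile losses, the scores become positive combinations of the functions $Q_\alpha\{\alpha-1(x<Q_\alpha)\}$. Their closure contains every centred function in $L^2(f)$ that decreases on $(l,0)$ and increases on $(0,r)$. For symmetric log-concave $f$, it therefore contains $s$. In terms of variance factors on this class, $1/c_*=1.3256\ldots$ is the exact worst-case price of using expectiles in place of quantiles.

### 4.3 Consequences for conditional tail-related risks

Let $v_Q=\alpha(1-\alpha)/f(Q)^2$ and $v_{ES}=\mathbf{Var}\{(Q-\varepsilon)_+\}/\alpha^2$. For fixed $x\in[0,\infty)^m$, put $\sigma_x=1+\eta_0^Tx$ and $z_x=x/\sigma_x-\mathbf ED_t$.

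**Theorem 4.6.** *Under A1–A3, for $\varrho\in\{Q,ES\}$,*

$$
\sqrt n\{(1+\hat\eta^Tx)\hat\varrho-\sigma_x\varrho\}\xrightarrow{d}N\big(0,\ \sigma_x^2\{v_\varrho+\varrho^2z_x^T\Xi z_x\}\big).
$$

*The infimum of this variance over all levels and weights is*

$$
\sigma_x^2\{v_\varrho+\varrho^2z_x^T\Gamma^{-1}z_x/J\}.
$$

*Under B1, the infimum is at most $1/c_*$ times the same expression with $I$ in place of $J$.*

The form of this limit is familiar from two-step quasi-likelihood estimation (Francq and Zakoïan, 2015). The new point is the exact infimum.

## 5. Examples

### 5.1 Student innovations

Let $V_{\rm Lap}=\mathbf{Var}|\varepsilon|/(\mathbf E|\varepsilon|)^2$. This is the variance factor of the Laplace quasi-maximum likelihood estimator (Berkes and Horváth, 2004).

**Proposition 5.1.** *Let $\varepsilon$ be Student with $\nu>2$ degrees of freedom.*

1. *If $\nu\le4$, then $J=1/V_{\rm Lap}$, and every CALS score has $V(\psi)>V_{\rm Lap}$.*
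2. *If $\nu>4$, then $J>1/V_{\rm Lap}$ and $J/I>7/8$.*
3. *We have $J/I=7/8$ at $\nu=4$, and $J/I\to0$ as $\nu\downarrow2$.*

The heavy-tailed simulations of Wu et al. (2018) use $\nu=4$, which is exactly the threshold. For that innovation law, no tuning of (3) matches the Laplace estimator. Part 3 also shows that symmetry and unimodality cannot replace B1 in Theorem 4.3.

### 5.2 A fixed number of levels

**Proposition 5.2.** *For $0<\delta\le1$, the log-concave density $f(x)\propto(1-|x|)_+^{1+\delta}$ has $I=1+2/\delta$. Every CALS score with $K$ levels satisfies*

$$
\frac1{I\,V(\psi)}\le C(K+2)\delta,
$$

*where $C$ is an absolute constant.*

For each fixed $K$, the worst-case efficiency over log-concave densities is therefore zero, even if levels and weights are chosen with knowledge of $f$.

## 6. Conclusion and further discussion

CALS can recover the convex part of the scale score and no more. Under zero-mean log-concave innovations, this part carries at least the fraction $c_*$ of the Fisher information, and the constant is sharp. Under Student innovations with $2<\nu\le4$, the convex part is the Laplace score.

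These bounds concern the estimators (3) in a model of fixed order. We have not treated a growing truncation order, or the subsequent least squares refit to a GARCH model in Wu et al. (2018). It would be interesting to find the analogue of $c_*$ for shape classes with polynomial tails, and for composite $L^p$-quantile losses with $1<p<2$.

## Appendix A. Proof

We use two elementary facts, valid for any nonnegative weight on an interval.

**(S1)** If $g$ has integral zero and sign pattern $-,+$, then $\int g\chi\ge0$ for every nondecreasing $\chi$.

**(S2)** If $g$ is orthogonal to $1$ and $x$ and has sign pattern $+,-,+$, then $\int g\chi\ge0$ for every convex $\chi$.

To see them, subtract from $\chi$ the constant or the line that agrees with it at the sign changes of $g$.

### A.1 Proof of Lemma 3.1

For $u\in(l,r)$ and $\tau=\tau(u)$, put

$$
\chi_u(x)=u\varphi_\tau(x-u)=u(1-\tau)(x-u)+u(2\tau-1)(x-u)_+.
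$$

This function has mean zero. It is convex, because $u(2\tau-1)>0$ for $u\ne0$. So every CALS score is centred and convex.

Conversely, the closure of the CALS scores is a convex cone. As $u\to0\pm$, we have $\chi_u/|u|\to\pm x/2$ in $L^2(f)$, so the cone contains $\pm x$. Subtracting the linear term from $\chi_u$ shows that it contains $(x-u)_+-\mathbf E(\varepsilon-u)_+$ for $u\neq0$. The case $u=0$ follows by continuity.

The cone therefore contains all centred convex polygonal functions. Every $\chi\in\mathcal C$ is an increasing limit of maxima of finitely many supporting lines. Dominated convergence and centring finish the proof. ∎

### A.2 Proof of Theorem 4.1

Write $\Delta=\eta-\eta_0$. The $t$-th summand in (3) is

$$
m_t(\theta)=W_t\sum_kw_k\rho_{\tau_k}\{\varepsilon_t-u_k(1+D_t^T\Delta)\}.
$$

On $\Theta$ it is bounded by $CW_t(1+\varepsilon_t^2)$, which is integrable.

The function $u\mapsto\mathbf E\rho_{\tau_k}(\varepsilon-u)$ has the unique minimiser $\mu_k$. Hence a minimiser of $\mathbf Em_t$ satisfies $u_k(1+D_t^T\Delta)=\mu_k$ almost surely for all $k$. Some $\mu_k$ is nonzero and $\Gamma$ is positive definite, so $\theta=\theta_0$. The uniform ergodic theorem (Rao, 1962) gives consistency.

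Put $\zeta_{kt}=\varphi_{\tau_k}(\varepsilon_t-\mu_k)$ and $g_k=\mathbf E|\tau_k-1(\varepsilon<\mu_k)|$. Near $\theta_0$, the gradient $\nabla m_t$ is Lipschitz with constant $CW_t(1+|\varepsilon_t|)$. It is almost surely differentiable at $\theta_0$. Dominated convergence and the ergodic theorem give

$$
\frac1n\sum_t\{\nabla m_t(\hat\theta)-\nabla m_t(\theta_0)\}=\mathbf E[\nabla^2m_t(\theta_0)](\hat\theta-\theta_0)+o_p(|\hat\theta-\theta_0|).
$$

The quadratic form of the mean Hessian at $(b_1,\ldots,b_K,\Delta)$ is

$$
2\sum_kw_kg_k\,\mathbf E[W_t(b_k+\mu_kD_t^T\Delta)^2],
$$

which is positive definite. The $\nabla m_t(\theta_0)$ are square-integrable martingale differences. Hence $\hat\theta-\theta_0=O_p(n^{-1/2})$.

Let $\hat b_k=\hat u_k-\mu_k$ and $\hat\Delta=\hat\eta-\eta_0$, and treat these as constants inside expectations. Up to $o_p(n^{-1/2})$, the first-order conditions are

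$$
\frac1n\sum_tW_t\zeta_{kt}=g_k\,\mathbf E[W_t(\hat b_k+\mu_kD_t^T\hat\Delta)],
$$

$$
\frac1n\sum_tW_tD_t\psi(\varepsilon_t)=\sum_kw_k\mu_kg_k\,\mathbf E[W_tD_t(\hat b_k+\mu_kD_t^T\hat\Delta)].
$$

Eliminating the $\hat b_k$ gives

$$
\frac1n\sum_tW_tZ_t\psi(\varepsilon_t)=\Big(\sum_kw_k\mu_k^2g_k\Big)\Sigma\hat\Delta+o_p(n^{-1/2}).
$$

By (2) and $\mathbf E\zeta_{kt}=0$, the scalar factor equals $\langle s,\psi\rangle$. In particular, $\langle s,\psi\rangle>0$. The central limit theorem for stationary ergodic martingale differences gives the limit.

For the pilot weights, put $\check\Delta=\check\eta-\eta_0$. Uniformly in $t$,

$$
\pi_t\sigma_t^2=1-2D_t^T\check\Delta+O_p(n^{-1}).
$$

Compared with $W_t=1$, the averaged criterion and its Hessian change by $o_p(1)$. The averaged gradient at $\theta_0$ changes by $O_p(n^{-1})$, because $\nabla m_t(\theta_0)D_t^T$ is also a square-integrable martingale difference. The argument above therefore applies. ∎

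### A.3 Proof of Theorem 4.2

By (4) and Lemma 3.1,

$$
0<\langle s,\psi\rangle\le\langle s^*,\psi\rangle\le\sqrt J\,\|\psi\|. \tag{7}
$$

So $J>0$ and $V(\psi)\ge1/J$.

Since $\mathbf E[W_tZ_t]=0$, we have $\Sigma=\mathbf{Cov}(W_tZ_t,D_t)$. The matrix Cauchy–Schwarz inequality gives $\Omega\succeq\Sigma\Gamma^{-1}\Sigma$, with equality when $W_t=1$. This proves part 1.

We have $V(s^*)=1/J$, and $V$ is continuous at $s^*$. By Lemma 3.1, some CALS score has variance factor arbitrarily close to $1/J$.

The map $\tau\mapsto\chi_{\mu_\tau}$ is continuous in $L^2(f)$. To obtain equal weights, approximate the weights by rationals and clear denominators. Then replace a level of integer weight $j$ by $j$ distinct nearby levels. To obtain a grid, move each level to a nearby grid point and give the other grid points sufficiently small weights. This proves part 2.

Part 3 follows from $I-J=\|s-s^*\|^2$. ∎

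### A.4 Proof of Lemma 4.4

Let $\phi=-\log f$, and let $h$ be its right derivative. Then $h$ is nondecreasing, and $s=xh-1$.

**Step 1: preliminaries.** We first show that

$$
s\ge-2. \tag{8}
$$

The argument is that of Fradelizi (1997). We have $\mathbf Eh(\varepsilon)=0$ and $\mathbf E[\varepsilon h(\varepsilon)]=1$. Convexity of $\phi$ and $\mathbf E\varepsilon=0$ give

$$
\phi(x)-xh(x)\le\phi(0)\le\mathbf E\phi(\varepsilon)\le\phi(x)+\mathbf E[(\varepsilon-x)h(\varepsilon)]=\phi(x)+1.
$$

Hence $xh(x)\ge-1$, which is (8).

Next, define

$$
H(t)=\int_t^r(x-t)(s^*-s)f\,dx,\qquad N(t)=\int_t^rx(s-s^*)f\,dx=tH'(t)-H(t).
$$

The function $H$ is continuously differentiable, and $H\ge0$ by (4). Consequently $H'$ and $N$ vanish at every zero of $H$.

Moreover, $s^*$ is affine on every interval where $H>0$. This is the usual characterisation of a convex least squares fit (Groeneboom et al., 2001). To check it, let $E$ be a compact subinterval of $\{H>0\}$, and put $\chi(x)=\int_E(x-t)_+\,(s^*)''(dt)$. Then $s^*-\chi\in\mathcal C$, and (4) gives $\int_EH\,d(s^*)''\le0$. So $(s^*)''(E)=0$.

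Put $G(t)=\int_t^rxf\,dx\ge0$. Since $\int_t^rxsf\,dx=t^2f(t)+G(t)$, the claim (6) is equivalent to

$$
N(t)\le(1-c_*)\{t^2f(t)+G(t)\}. \tag{9}
$$

Both $s$ and $s^*$ are orthogonal to $x$, so (9) is invariant under the reflection $x\mapsto-x$. We may therefore assume $t\ge0$. We may also assume $N(t)>0$. Then $t>0$, because $N(0)=-H(0)\le0$.

Replace $f$ by $f(t\,\cdot)/f(t)$, and replace $s,s^*$ by $s(t\,\cdot),s^*(t\,\cdot)$. This preserves (8), (9) and the properties of $H$. Total mass one is not used below. We may thus take $t=1$ and $f(1)=1$. Write

$$
N_1=N(1),\qquad H_1=H(1),\qquad d=H'(1)=N_1+H_1.
$$

Let $t_1\in[0,1)$ be the last zero of $N$ before $1$. On $(t_1,1]$ we have $N>0$, and hence $H>0$. Let $t_2$ be the first zero of $H$ in $(1,r)$, or $t_2=r$ if there is none. Then $s^*$ is affine on $(t_1,t_2)$, and we write

$$
1+s^*(x)=Ax+B(x-1)\qquad(t_1<x<t_2).
$$

**Step 2: bounds from the right of $1$.** Put $y=x-1$, $[g]=\int_1^{t_2}gf\,dx$ and $M_j=[y^j]$. Define

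$$
\bar y=\frac{M_1}{M_0},\qquad v=\frac{M_2}{M_0}-\bar y^2,\qquad \tilde y=\frac{[xy]}{[x]}=\bar y+\frac v{1+\bar y}.
$$

For $j=1,2$, the function $F_j(x)=\int_x^{t_2}(z-x)^jf(z)\,dz/j!$ is log-concave (Prékopa, 1973). The inequalities $F_jF_j''\le(F_j')^2$ at $x=1$ give

$$
M_1\le M_0^2,\qquad v\le\bar y^2. \tag{10}
$$

Both $H$ and $H'$ vanish at $t_2$, in the limiting sense if $t_2=\infty$. On $(1,t_2)$ we have $s-s^*=x(h-A)-By$. With $\Lambda=[x(h-A)]$, it follows that

$$
d=\Lambda-BM_1,\qquad H_1=BM_2-[xy(h-A)].
$$

Put $C_0=[(y-\bar y)h]$ and $C_1=[x(y-\tilde y)h]$. We claim that

$$
C_1\ge C_0\ge0. \tag{11}
$$

The second inequality is (S1). For the first, note that

$$
x(y-\tilde y)-(y-\bar y)=y^2-\tilde yy-(\tilde y-\bar y).
$$

This function has integral zero and sign pattern $-,+$ on $y>0$, so (S1) applies again.

We have $[xy(h-A)]=\tilde y\Lambda+C_1$ and $M_2-\tilde yM_1=M_0v/(1+\bar y)$. Substitution gives

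$$
H_1+\bar yd+C_1=\frac{(BM_0-d)\,v}{1+\bar y}.
$$

The left side is positive. Hence $BM_0>d$, and in particular $B>0$. Define $S=d+H_1/\bar y$. By (10),

$$
S+\frac{C_1}{\bar y}\le\frac{BM_1-\bar yd}{1+\bar y}=\frac\Lambda{1+\bar y}-d.
$$

Also $[h]=1-f(t_2)\le1$, so

$$
\frac\Lambda{1+\bar y}=[h]+\frac{C_0}{1+\bar y}-AM_0\le1+\frac{C_0}{1+\bar y}-AM_0.
$$

Together with (11) and $d\ge N_1$, the last two displays yield

$$
N_1\le S\le BM_1,\qquad S+AM_0\le1-N_1. \tag{12}
$$

Finally, $H_1=\bar y(S-d)$, and $\bar y\le M_0$ by (10). Therefore

$$
H_1\le M_0(S-N_1). \tag{13}
$$

**Step 3: bounds from the left of $1$.** On $(t_1,t_2)$,

$$
(x^2f-N)'=xf\,(1-s^*)=xf\,\{2+B-(A+B)x\}.
$$

Since $B>0$, this derivative changes sign at most once, from $+$ to $-$. At both endpoints $N$ vanishes and $x^2f\ge0$. Hence $N\le x^2f$ throughout $(t_1,t_2)$.

Let $\gamma=f/x$. By (8), $\gamma'=-(2+s)f/x^2\le0$, so $\gamma\ge1$ on $(0,1]$. Moreover,

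$$
N'=x(s^*-s)f=x^2(2+s^*)\gamma+x^3\gamma'.
$$

Put $P=1+A_+$. Almost everywhere on $(t_1,1)$,

$$
\Big(\frac N\gamma\Big)'=x^2(2+s^*)+\frac{\gamma'}{\gamma^2}(x^2f-N)\le\{P-B(1-x)\}_+.
$$

Integrating, and using $N\ge N/\gamma$, we obtain

$$
N(1-z)\ge N_1-\int_0^z(P-Bu)_+\,du\qquad(0\le z<1-t_1).
$$

The right side is nonincreasing in $z$. It is at most $N(t_1)=0$ when $z=1-t_1$.

We also have $(H/x)'=N/x^2\ge N$ on $(t_1,1)$, and $H\ge0$. Thus $H_1\ge\int_{t_1}^1N$. It follows that, for every $B'\in(0,B]$,

$$
N_1\le\frac{P^2}{2B'},\qquad H_1\ge\int_0^\infty\Big\{N_1-\int_0^z(P-B'u)_+\,du\Big\}_+dz. \tag{14}
$$

**Step 4: combining the bounds.** Note that $G(1)\ge M_0+M_1$.

*Case $A<0$.* Here $P=1$. By (12) and (14), $N_1\le BM_1$ and $N_1\le1/(2B)$. So $N_1\le\sqrt{M_1/2}$. By (10),

$$
1+G(1)\ge1+\sqrt{M_1}+M_1\ge3\sqrt{M_1}.
$$

Since $1/(3\sqrt2)<0.236<1-c_*$, (9) follows.

*Case $A\ge0$.* Put

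$$
R=PM_0=(1+A)M_0,\qquad B'=S/M_0^2,\qquad\omega=\frac{a^2}{2(1+a)}.
$$

By (10) and (12), $0<B'\le B$. We claim that

$$
N_1\le\omega(R+S). \tag{15}
$$

Suppose first that $R\le aS$. The first bound in (14) gives

$$
N_1\le\frac{R^2}{2S}=(R+S)\,\frac{(R/S)^2}{2(1+R/S)}\le\omega(R+S).
$$

Suppose next that $R>aS$. Then $P-B'u\ge0$ for $u\le aM_0$. Restricting the second bound in (14) to $z\le aM_0$ gives

$$
H_1\ge\int_0^{aM_0}\Big(N_1-Pz+\frac{B'z^2}2\Big)dz=M_0\Big(aN_1-\frac{a^2}2R+\frac{a^3}6S\Big).
$$

Comparing with (13), and using $a^3+3a^2=6$, we find

$$
(1+a)N_1\le\frac{a^2}2R+\Big(1-\frac{a^3}6\Big)S=\frac{a^2}2(R+S).
$$

This proves (15).

By (12), $R+S\le1+M_0-N_1$. Hence

$$
N_1\le\frac\omega{1+\omega}(1+M_0)\le(1-c_*)\{1+G(1)\},
$$

which is (9). ∎

### A.5 Proof of Theorem 4.3

**The inequality.** Let $e_t(x)=x\,1(x\ge t)$ for $t>0$, and $e_t(x)=-x\,1(x<t)$ for $t\le0$. These functions are nonnegative, and

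$$
s(x)+1-h(0)x=\int_{(l,r)}e_t(x)\,dh(t).
$$

The left side is in $L^2(f)$. Each $e_t$ differs from $x\,1(x\ge t)$ by a multiple of $x$. For $\chi\in L^2(f)$ orthogonal to $1$ and $x$, Fubini's theorem therefore gives

$$
\langle\chi,s\rangle=\int\Big(\int_t^rx\chi f\,dx\Big)dh(t).
$$

Apply this to $\chi=s^*$ and to $\chi=s$. By (4) and Lemma 4.4,

$$
J=\langle s^*,s\rangle\ge c_*\langle s,s\rangle=c_*I.
$$

**Sharpness.** Write $f_L=\kappa e^{-L(|x|-1)_+}$ with $\kappa=L/(2L+2)$. Then $1+s=L|x|\,1(|x|>1)$ and

$$
I=2\kappa(L+2+2/L)-1\sim2\kappa L.
$$

Let $\operatorname{dist}$ denote the distance to the convex functions in $L^2\big((-a,\infty),e^{-y_+}dy\big)$. For $L>a$, the two regions $x=\pm(1+y/L)$, $y>-a$, are disjoint. Restricting $\|s-s^*\|^2$ to them gives

$$
I-J\ge2\kappa L\,\operatorname{dist}^2\{(1+y/L)1(y>0)\}.
$$

As $L\to\infty$, the squared distance tends to $\operatorname{dist}^2\{1(y>0)\}$.

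To compute this limit, put $\ell(y)=2(y+a)/(a^2+2a+2)$. In this weighted space,

$$
\int(y+a)=\frac{a^2+2a+2}2,\qquad\int(y+a)^2=\frac{a^3}3+a^2+2a+2=2a+4,
$$

$$
\int1(y>0)=1,\qquad\int(y+a)1(y>0)=a+1.
$$

The equation for $a$ is equivalent to $2(2a+4)=(a+1)(a^2+2a+2)$. Hence $\ell-1(y>0)$ is orthogonal to $1$ and $y$. Since $\ell(0)<1$, its sign pattern is $+,-,+$. By (S2), $\ell$ is the convex projection of $1(y>0)$.

The squared norm of $\ell$ is $c_*$, so $\operatorname{dist}^2\{1(y>0)\}=1-c_*$. Thus $\limsup J/I\le c_*$, and the first part gives the limit. ∎

### A.6 Proof of Theorem 4.6

Put $\varepsilon_t'=\varepsilon_t(1-D_t^T\hat\Delta)=\hat\varepsilon_t\{1-(D_t^T\hat\Delta)^2\}$. Replacing $\hat\varepsilon_t$ by $\varepsilon_t'$ changes both risk estimators by $O_p(n^{-1})$.

For $(p,b)\in\mathbb R^{1+m}$, let $\xi_t=p+\varepsilon_tD_t^Tb$ and

$$
L_n(p,b)=\sum_t\Big\{\Big(Q-\varepsilon_t+\frac{\xi_t}{\sqrt n}\Big)_+-(Q-\varepsilon_t)_+-1(\varepsilon_t<Q)\frac{\xi_t}{\sqrt n}\Big\}.
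$$

For fixed $(p,b)$ and large $n$, each summand lies in $[0,C/\sqrt n]$ and vanishes unless $|\varepsilon_t-Q|\le C/\sqrt n$. Its conditional mean given the past is

$$
\frac{f(Q)}{2n}(p+QD_t^Tb)^2+o(n^{-1}),
$$

uniformly in $t$. The conditional variances sum to $O(n^{-1/2})$. Hence

$$
L_n(p,b)\xrightarrow{p}\tfrac12f(Q)\,\mathbf E(p+QD_t^Tb)^2.
$$

Since $L_n$ is convex, the convergence is uniform on compact sets (Pollard, 1991).

Take $b=\sqrt n\hat\Delta$ and $q=Q+p/\sqrt n$ in (5). Optimising the resulting quadratic approximation in $p$ gives, up to $o_p(n^{-1/2})$,

$$
\hat Q=Q-\frac1{nf(Q)}\sum_t\{1(\varepsilon_t<Q)-\alpha\}-Q\,\mathbf E[D_t]^T\hat\Delta,
$$

$$
\widehat{ES}=Q-\frac1{n\alpha}\sum_t(Q-\varepsilon_t)_+-ES\cdot\mathbf E[D_t]^T\hat\Delta.
$$

The forecast error is therefore $\sigma_x$ times the sum of two terms. The first is a centred average of a function of $\varepsilon_t$ with variance $v_\varrho$. The second is $\varrho z_x^T\hat\Delta$.

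By Theorem 4.1 and the martingale central limit theorem, the two terms are jointly asymptotically normal. They are asymptotically uncorrelated because $\mathbf E[W_tZ_t]=0$. The remaining claims follow from Theorems 4.2 and 4.3. ∎

### A.7 Proof of Proposition 5.1

Here $s(x)=(\nu+1)x^2/(\nu+x^2)-1$ and $I=2\nu/(\nu+3)$. By (2), the orthogonal projection of $s$ onto the span of $1$ and $|x|$ is

$$
\ell(x)=\frac{\mathbf E|\varepsilon|}{\mathbf{Var}|\varepsilon|}\,(|x|-\mathbf E|\varepsilon|).
$$

It satisfies $\|\ell\|^2=1/V_{\rm Lap}$. The residual $g=\ell-s$ is even, and $g(0)=1-1/V_{\rm Lap}$. On $(0,\infty)$, it is orthogonal to $1$ and $x$, so it changes sign at least twice there.

*Suppose $V_{\rm Lap}\ge1$.* For $x>0$, $(\nu+x^2)g(x)$ is a cubic with positive leading coefficient and nonnegative value at $0$. It thus has at most two positive roots, and its sign pattern is $+,-,+$. Applying (S2) on each half-line verifies (4), so $s^*=\ell$. Every CALS score is affine near $0$, and hence is not a multiple of $\ell$. The last inequality in (7) is therefore strict.

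*Suppose $V_{\rm Lap}<1$.* For small $t>0$,

$$
\langle g,(|x|-t)_+\rangle=\langle g,(t-|x|)_+\rangle<0.
$$

So $s^*\ne\ell$, and $J>1/V_{\rm Lap}$.

It remains to locate the threshold. Put $p=\nu/2-1$. The Student moment formulas and Gauss's hypergeometric sum give, as in Watson (1959),

$$
1+V_{\rm Lap}=\frac\pi2\,\frac{\Gamma(p)\Gamma(p+1)}{\Gamma(p+1/2)^2}=\frac\pi2\Big(1+\frac{\vartheta(p)}p\Big),\qquad\vartheta(p)=\sum_{j\ge1}\frac{(-1/2)_j^2}{j!\,(p+1)_{j-1}}.
$$

In this display, $\Gamma(\cdot)$ is the gamma function and $(\cdot)_j$ is the rising factorial. The function $\vartheta$ is positive and decreasing, with $\vartheta(1)=4/\pi-1$.

Hence $V_{\rm Lap}$ is strictly decreasing in $\nu$, equals $1$ at $\nu=4$, and tends to infinity as $\nu\downarrow2$. For $p\ge1$, using $\pi<22/7$,

$$
V_{\rm Lap}\le\frac\pi2\Big(1-\frac1p\Big)+\frac2p-1\le\frac47+\frac3{7p}\le\frac47+\frac6{7(p+1)}=\frac8{7I}.
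$$

All three parts follow. ∎

### A.8 Proof of Proposition 5.2

A beta integral gives $I=1+2/\delta$. With $z=1-|x|$, we have $|s|\le2/z$ and $f=\kappa z^{1+\delta}$, where $1\le\kappa\le3/2$.

Cutting $(-1,1)$ at $0$ and at the $\mu_k$ gives at most $K+2$ intervals, on each of which $\psi$ is affine. Let $E$ be one of them, corresponding to $z\in[z_1,z_2]$, and let $T=\max_E|\psi|$. Then

$$
\Big|\int_Es\psi f\Big|\le3T|E|z_2^\delta,\qquad\int_E\psi^2f\ge c_0T^2|E|z_2^{1+\delta},
$$

where $c_0>0$ is absolute. For the second bound, restrict to $z\ge(z_1+z_2)/2$ and use the equivalence of norms on affine functions.

Since $|E|\le z_2\le1$, we obtain $(\int_Es\psi f)^2\le(9/c_0)\int_E\psi^2f$. Summing over the intervals with the Cauchy–Schwarz inequality gives $1/V(\psi)\le9(K+2)/c_0$. Dividing by $I\ge2/\delta$ completes the proof. ∎

## References

Berkes, I., Horváth, L., 2004. The efficiency of the estimators of the parameters in GARCH processes. *Annals of Statistics* 32, 633–655.

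Bradic, J., Fan, J., Wang, W., 2011. Penalized composite quasi-likelihood for ultrahigh dimensional variable selection. *Journal of the Royal Statistical Society B* 73, 325–349.

Drost, F.C., Klaassen, C.A.J., 1997. Efficient estimation in semiparametric GARCH models. *Journal of Econometrics* 81, 193–221.

Feng, O.Y., Kao, Y.-C., Xu, M., Samworth, R.J., 2024. Optimal convex M-estimation via score matching. arXiv:2403.16688.

Fradelizi, M., 1997. Sections of convex bodies through their centroid. *Archiv der Mathematik* 69, 515–522.

Francq, C., Zakoïan, J.-M., 2015. Risk-parameter estimation in volatility models. *Journal of Econometrics* 184, 158–173.

Groeneboom, P., Jongbloed, G., Wellner, J.A., 2001. Estimation of a convex function: characterizations and asymptotic theory. *Annals of Statistics* 29, 1653–1698.

Hodges, J.L., Lehmann, E.L., 1956. The efficiency of some nonparametric competitors of the t-test. *Annals of Mathematical Statistics* 27, 324–335.

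Lei, C., Zhu, Q., forthcoming. On efficient estimation for Value-at-Risk via location-scale time series models. *Statistica Sinica*, doi:10.5705/ss.202024.0167.

Lin, F., Mou, W., 2025. Composite $L^p$-quantile regression, near quantile regression and the oracle model selection theory. arXiv:2510.17325.

Linton, O., 1993. Adaptive estimation in ARCH models. *Econometric Theory* 9, 539–569.

Newey, W.K., Powell, J.L., 1987. Asymmetric least squares estimation and testing. *Econometrica* 55, 819–847.

Pollard, D., 1991. Asymptotics for least absolute deviation regression estimators. *Econometric Theory* 7, 186–199.

Prékopa, A., 1973. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum* 34, 335–343.

Rao, R.R., 1962. Relations between weak and uniform convergence of measures with applications. *Annals of Mathematical Statistics* 33, 659–680.

Watson, G.N., 1959. A note on gamma functions. *Edinburgh Mathematical Notes* 42, 7–9.

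Wu, S., Zhang, Y., Zhao, J., Shen, L., 2018. Conditional tail-related risk estimation using composite asymmetric least squares and empirical likelihood. arXiv:1807.01666.

Xiao, Z., Koenker, R., 2009. Conditional quantile estimation for generalized autoregressive conditional heteroscedasticity models. *Journal of the American Statistical Association* 104, 1696–1712.

Xu, Z., Zhao, Z., 2022. Efficient estimation for models with nonlinear heteroscedasticity. *Journal of Business & Economic Statistics* 40.

Zhao, Z., Xiao, Z., 2014. Efficient regressions via optimally combining quantile information. *Econometric Theory* 30, 1272–1314.

Zou, H., Yuan, M., 2008. Composite quantile regression and the oracle model selection theory. *Annals of Statistics* 36, 1108–1126.
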